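# Differentially Private Federated Learning: Asymptotically Exact Privacy of the Last Update

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the federated learning algorithm of Asoodeh, Chen, Calmon, and Özgür, in which users are split at random into $T$ batches and only the final model is published. For smooth convex losses, we show that its privacy is governed by the worst of $T$ elementary mechanisms, the $k$th of which releases the noisy sum of the last $k$ rounds. As $T\to\infty$ and $\delta\to0$, the resulting formula holds up to factors $1+o(1)$ in the noise and in $\delta$, uniformly in $\varepsilon$ and the batch size. A converse matches it, except for a factor of at most $\sqrt{3/2}$ in the noise when $\delta$ is of the order of the inverse number of users. For fixed $\varepsilon>0$ and $\delta=T^{-a}$ with $a>1$, the required noise is smaller by a factor of order $\log T$ than earlier last-iterate analyses allow. We also determine the effect of the projection radius for every $T$, up to a doubly logarithmic factor.**

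## I. Introduction

In federated learning (FL) [2], a server trains a model by collecting gradients from successive batches of users. The trained model can reveal the users' data, and the usual remedy is to perturb the gradients until the model satisfies differential privacy (DP) [3]. Since noise slows training, one wants to know the least amount that suffices.

We study this question in the model of Asoodeh et al. [1]. A trusted aggregator visits $n$ users once, in $T$ random batches of size $m$, and publishes only the last iterate of projected noisy stochastic gradient descent (SGD). The main theorem of [1] fixes the round in which a given user takes part, multiplies the contraction coefficients of the later rounds, and averages over the round. Sordello et al. [4] proceed likewise. Privacy amplification by iteration [5] gives other bounds for a fixed round, and it has been developed for bounded domains [6], shuffled strongly convex problems [7], and Gaussian DP [8].

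Any analysis that fixes the order of the users and then averages remains valid when the order is published. Under the hypotheses of [1], it therefore cannot certify a $\delta$ below $1/T$ times that of a single round. Work on shuffling and random allocation [9–12] does exploit a secret order, but it lets the observer see every round.

We use both forms of secrecy. Theorem 1 is an explicit bound that is never worse than that of [1]. Our main result, Theorem 2, identifies the worst-case privacy parameters to first order, including the constant in the noise. Theorem 3 is a non-asymptotic companion that accounts for the radius of the domain.

The closest precursor of our formula is a heuristic of Steinke et al. [13] for Poisson sampling. They compute the privacy of linear losses, maximize it over the number of steps, and observe numerically that quadratic examples exceed this value only slightly. Theorem 2 proves a statement of this kind for one shuffled pass. Our proofs also borrow the exchange of two users from the shuffling literature [9], and discrete versions of the semigroup gradient estimates of Bakry and Ledoux [14] and Hamilton [15].

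**Notation.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $I=\varphi\circ\Phi^{-1}$. A *test* is a measurable function $g$ with values in $[0,1]$, and $Pg=\int g\,\mathrm dP$. We put $\bar\varepsilon=e^\varepsilon-1$. Logarithms are natural.

## II. Preliminaries

### A. Differential Privacy

The hockey-stick divergence is $\mathsf E_\varepsilon(P\|Q)=\sup_g[Pg-e^\varepsilon Qg]$, with $g$ ranging over tests. A mechanism is $(\varepsilon,\delta)$-DP if $\mathsf E_\varepsilon(P\|Q)\le\delta$ whenever $P$ and $Q$ are its output laws on two datasets that differ in one entry.

### B. Information Theory

Let $J_\nu(p)=\Phi(\Phi^{-1}(p)+\nu)-p$. The divergence between unit-variance Gaussians at distance $\nu$ is [16]
$$\theta_\varepsilon(\nu)=\Phi\Big(\frac\nu2-\frac\varepsilon\nu\Big)-e^\varepsilon\Phi\Big(-\frac\nu2-\frac\varepsilon\nu\Big)=\max_p\,[J_\nu(p)-\bar\varepsilon p].\tag{1}$$
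The maximum is attained at $p=\Phi(-\varepsilon/\nu-\nu/2)<1/2$.

Let $\Delta(P,Q)$ be the least $\nu$ such that $Pg-Qg\le J_\nu(Qg)$ for all tests. This is the Gaussian DP parameter of [17], and it is the best uniform bound on $|\Phi^{-1}(Pg)-\Phi^{-1}(Qg)|$. It is symmetric and obeys the triangle and data processing inequalities. Since $J_\nu$ is concave, a bound $\Delta\le\nu$ is preserved when pairs of laws are mixed with common weights.

We use the following case of the composition theorem of [17]. Suppose $\zeta_1,\dots,\zeta_k$ are i.i.d. $\mathcal N(0,\mathrm I)$ under $Q$. Suppose that under $P$, given the past, $\zeta_j\sim\mathcal N(u_j,\mathrm I)$ with $\|u_j\|\le c_j$ for constants $c_j$. Then $\Delta(P,Q)\le(\sum_jc_j^2)^{1/2}$.

Let $\mathsf{proj}_\rho$ be the projection onto the centered Euclidean ball of radius $\rho$ in $\mathbb R^d$. For nonexpansive maps $\Psi_t$ and independent $Z_t\sim\mathcal N(0,\mathrm I)$, consider
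$$Y_t=\Psi_t(W_{t-1}),\qquad W_t=\mathsf{proj}_\rho(Y_t+s_tZ_t).\tag{2}$$
The next lemma is amplification by iteration in its Gaussian form.

**Lemma 1** ([5], [8])**.** *Start two copies of (2) from $Y_t=w$ and $Y_t=w'$, with the same later maps. For $v\ge t$, the two laws of $W_v$ satisfy $\Delta\le\|w-w'\|/(s_t^2+\dots+s_v^2)^{1/2}$.*

Proofs not given in the text are in the Appendix.

## III. Federated Learning

Let $n=mT$. The algorithm of [1] is the following.

> **Algorithm 1.** Draw $W_0$ in the ball, independently of the data. Split the users uniformly at random into batches $B_1,\dots,B_T$ of size $m$. For $t=1,\dots,T$, apply (2) with
> $$\Psi_t(w)=w-\frac{\eta_t}{m}\sum_{j\in B_t}\nabla\ell(w,x_j),\qquad s_t=\frac{\eta_t\sigma_t}{\sqrt m}.$$
> Publish $W_T$ only.

Here $\sigma_t^2$ is the variance that each user adds to each gradient coordinate. Throughout, we keep the hypotheses of [1, Theorem 2]: every $\ell(\cdot,x)$ is convex, $L$-Lipschitz and $\beta$-smooth, and $\eta_t\le2/\beta$. Then $\Psi_t$ is nonexpansive [5, Prop. 18], and replacing one record moves it by at most $2L\eta_t/m$.

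Fix datasets $x,x'$ that differ at user $i$. Let $P,Q$ be the two laws of $W_T$, and let $P_t,Q_t$ be these laws conditioned on $i\in B_t$. The proof of [1, Theorem 2] shows that
$$\mathsf E_\varepsilon(P_t\|Q_t)\le\delta_t:=\theta_\varepsilon\Big(\frac{2L}{\sqrt m\,\sigma_t}\Big)\prod_{j>t}\theta_\varepsilon\Big(\frac{2\rho\sqrt m}{\eta_j\sigma_j}\Big),\tag{3}$$
and that theorem gives $\delta=\frac1T\sum_t\delta_t$.

### A. Warm-Up: Exchanging Two Users

The bound (3) compares $P_t$ only with $Q_t$. The conditional laws for different rounds are also close. Put
$$\nu_t=\frac{2L\eta_t}{m\,(s_t^2+\dots+s_T^2)^{1/2}},\qquad\nu_*=\min_t\nu_t.$$

**Lemma 2.** *For all $t,v$, we have $\Delta(P_t,Q_t)\le\nu_t$, and both $\Delta(P_t,Q_v)$ and $\Delta(Q_t,Q_v)$ are at most $\nu_t+\nu_v$.*

*Proof.* With the batches fixed, Lemma 1 shows that replacing one record in round $t$ moves the output law by at most $\nu_t$. Mixing over the batches proves the first claim.

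For $t\ne v$, draw a partition conditioned on $i\in B_v$, and exchange $i$ with a uniform member of $B_t$. The result is a uniform partition conditioned on $i\in B_t$. The two runs differ by one record in each of rounds $t$ and $v$. Apply the triangle inequality and mix. ∎

**Theorem 1.** *For every $\varepsilon\ge0$, Algorithm 1 is $(\varepsilon,\delta)$-DP with*
$$\delta=\sup_{z\in\mathbb R}\frac1T\sum_{t=1}^T\min\Big\{\delta_t,\ \theta_\varepsilon(\nu_t),\ \Phi(z+\nu_t+\nu_*)-e^\varepsilon\Phi(z-\nu_t-\nu_*)\Big\}.$$

*Proof.* Choose $v$ with $\nu_v=\nu_*$, and fix a test $g$. If $Q_vg\in\{0,1\}$, Lemma 2 gives $Pg=Qg$. Otherwise take $z=\Phi^{-1}(Q_vg)$. By (1), (3) and Lemma 2, each entry of the minimum bounds $P_tg-e^\varepsilon Q_tg$. ∎

The third entry can be negative, so rounds in which the user is well protected offset those in which the user is exposed.

### B. The Asymptotically Exact Guarantee

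Now let $\eta_t=\eta$ and $\sigma_t=\sigma$, and write
$$r=\frac{2L}{\sigma\sqrt m},\qquad\mu=\frac r{\sqrt T}=\frac{2L}{\sigma\sqrt n}.$$
Round $t$ has *age* $k_t=T-t+1$, and $\nu_t=r/\sqrt{k_t}$. Define
$$D(\varepsilon,r)=\max_{1\le k\le T}\ \frac kT\,\theta_{\varepsilon_k}\Big(\frac r{\sqrt k}\Big),\qquad\varepsilon_k=\log\Big(1+\frac Tk(e^\varepsilon-1)\Big).\tag{4}$$
The $k$th term is the $\mathsf E_\varepsilon$-divergence of $(1-\frac kT)\mathcal N(0,k)+\frac kT\mathcal N(r,k)$ from $\mathcal N(0,k)$. It describes the subsampled Gaussian mechanism [18] that sums the last $k$ rounds. By (1),
$$D(\varepsilon,r)=\max_{k,\,p}\Big[\frac kTJ_{r/\sqrt k}(p)-\bar\varepsilon p\Big].\tag{5}$$

An *instance* consists of a dimension, a radius, a law of $W_0$, a step size, a loss, and two neighboring datasets, subject to the hypotheses above.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is an $N$ with the following property. Let $T\ge N$, $m\ge1$, $\varepsilon\ge0$ and $\bar\sigma>0$, and suppose that*
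$$\delta:=D\Big(\varepsilon,\frac{2L}{\bar\sigma\sqrt m}\Big)\le\frac1N.$$

*(i) If $\sigma\ge(1+\gamma)\bar\sigma$, Algorithm 1 is $(\varepsilon,(1+\gamma)\delta)$-DP on every instance.*

*(ii) If $\sigma\le(1-\gamma)\bar\sigma$, it fails to be $(\varepsilon,(1-\gamma)\delta)$-DP on some instance, provided that $\delta\le\frac m{2n}$ or $\delta\ge\frac Nn$. Without this proviso, the same holds if $\sigma\le(1-\gamma)\sqrt{2/3}\,\bar\sigma$.*

*(iii) If $\delta\le\frac m{2n}$, only $k=T$ and $k=1$ matter:*
$$\delta=\max\Big\{\theta_\varepsilon\Big(\frac{2L}{\bar\sigma\sqrt n}\Big),\ \frac mn\,\theta_{\varepsilon_1}\Big(\frac{2L}{\bar\sigma\sqrt m}\Big)\Big\}.$$

The proviso in (ii) holds in the customary range $\delta\le1/(2n)$, and it holds for all $\delta$ once $m\ge2N$.

Treating the rounds separately cannot give the constant in (i), because $\frac1T\sum_t\nu_t\sim2\mu$ while (4) contains $\mu$. The factor 2 disappears because no test can be maximally sensitive to all rounds at once. The next lemma makes this precise, including far into the tails.

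**Lemma 3.** *Let $g$ be a test, $y=|\Phi^{-1}(Q_1g)|$ and $u=r(1+y)$. If $u\le\sqrt T$, then*
$$\frac1T\sum_{t:\,k_t>u^2}|P_tg-Q_tg|\le\mu\varphi(y)\Big(1+45\Big(\frac{1+u}{\sqrt T}\Big)^{1/2}\Big).$$

The converse uses three families of instances. Let $\delta^*$ be the supremum of $\mathsf E_\varepsilon(P\|Q)$ over all instances with the given $m$, $T$ and $r$.

**Lemma 4.** *(a) We have $\delta^*\ge\theta_\varepsilon(\mu)$.*

*(b) We have $\delta^*\ge\frac1T\theta_{\varepsilon_1}(r)$, even if $\rho$ and $\eta$ are prescribed, $W_0=0$, and the losses are linear.*

*(c) Let $r\ge1$, $1\le k\le T$, $\xi\in(0,1)$ and $\bar p=\exp\big(-\frac{(1-\xi)r^2}{2(k+1/m)}\big)$. Then*
$$\delta^*\ge\frac kT\Big(1-\frac{6\sqrt k}{\xi r}-\bar p\Big)-\bar\varepsilon\bar p.$$

In (b), the projection in high dimension erases the past, as a regularizer does in [13, Sec. 4.1]. The same instances force $\delta\ge\theta_\varepsilon(r)/T$ if the order is published. This is the barrier mentioned in the Introduction.

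## IV. Privacy-Utility Trade-off

In the convergence bounds of [1, Sec. IV], privacy costs a term proportional to $\sigma^2$. We therefore compute the least admissible $\sigma$.

### A. Radius-Free Calibration

**Corollary 1.** *Fix $\varepsilon\ge0$, $a>0$ and $\gamma\in(0,1)$. Let $\delta=T^{-a}$ and*
$$\sigma_0=\begin{cases}L(\sqrt a+\sqrt{a-1})\sqrt{2/(m\log T)},&\varepsilon>0,\ a>1,\\[2pt] L\sqrt{2/(n\delta\log(1/\delta))},&\varepsilon>0,\ a<1,\\[2pt] (L/\delta)\sqrt{2/(\pi n)},&\varepsilon=0.\end{cases}$$
*In each case, for large $T$, Algorithm 1 with constant step size is $(\varepsilon,\delta)$-DP on every instance if $\sigma\ge(1+\gamma)\sigma_0$. It fails on some instance if $\sigma\le(1-\gamma)\sigma_0$. In the first case, such an instance exists for every $\rho$ and $\eta$.*

The three cases correspond to $k=1$, $k\approx T\delta$ and $k=T$ in (4). In the first case, any bound that tolerates a public order, including that of [1], needs $\theta_\varepsilon(r)\le T^{1-a}$. It thus needs $\Omega(\log T)$ times more noise. In the second and third cases, the averaged iteration bound $\frac1T\sum_k\theta_\varepsilon(r/\sqrt k)$ needs respectively $\Omega(\sqrt{\log T})$ and $2-o(1)$ times more noise.

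Nor can the first two cases be reached by an analysis that reveals every round. In the instance of Lemma 4(a), test whether some centered, normalized increment exceeds $\sqrt{2(a+1)\log T}$, as in [10]. This test has mean at most $\delta$ under $Q$, so privacy forces
$$r\le(1+o(1))(\sqrt{a+1}-\sqrt a)\sqrt{2\log T}.$$
The noise then exceeds $\sigma_0$ by the factor $\frac{\sqrt{a+1}+\sqrt a}{\sqrt a+\sqrt{a-1}}-o(1)$ if $a>1$, and by a power of $T$ if $a<1$.

The gain in the first case extends to the step sizes used for the convergence results of [1].

**Corollary 2.** *For $\varepsilon>0$ and $a>1$, the privacy guarantee of Corollary 1 also holds with $\eta_t=\eta_1/t$.*

### B. Dependence on the Radius

A small domain helps when $\varepsilon$ is small. Return to constant step size and let $R=2\rho\sqrt m/(\eta\sigma)$.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds. Let $T\ge1$, $0<\varepsilon\le1$, $0<\delta\le\frac14\min\{\varepsilon,1/T\}$ and $\lambda=\log(1+\bar\varepsilon/\delta)$. Algorithm 1 is $(\varepsilon,\delta)$-DP in every dimension if*
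$$r\sqrt\lambda\le c\log(1+\varepsilon T)\quad\text{and}\quad r\min\{\sqrt{T\lambda},\,R\log(2+\lambda)\}\le c\,\varepsilon T.$$
*Conversely, if it is $(\varepsilon,\delta)$-DP for $W_0=0$ and all linear $L$-Lipschitz losses in all dimensions, then*
$$r\sqrt\lambda\le C\log(1+\varepsilon T)\quad\text{and}\quad r\min\{\sqrt{T\lambda},\,R\}\le C\varepsilon T.$$

The least noise is therefore of order
$$\max\Big\{\frac{L\sqrt\lambda}{\sqrt m\,\log(1+\varepsilon T)},\ \min\Big\{\frac{L\sqrt\lambda}{\varepsilon\sqrt n},\ \sqrt{\frac{L\rho m}{\eta\varepsilon n}}\Big\}\Big\},$$
up to a factor $\sqrt{\log(2+\lambda)}$ in the last entry. The radius enters the conditions linearly. In [1] it enters through $1/(1-\theta_\varepsilon(R))$, which grows exponentially in $R^2$.

## V. Conclusion

When both the order of the users and the intermediate models are hidden, the worst-case privacy of one-pass FL is given to first order by formula (4).

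Some gaps remain. Theorem 2 gives no rate of convergence and does not cover $\delta$ bounded away from zero, so Theorem 1 is the bound to evaluate at a given $T$. The converse loses up to $\sqrt{3/2}$ in the noise when $m/2<n\delta<N$. We also do not know whether the factor $\log(2+\lambda)$ in Theorem 3 is necessary.

## Appendix

We use the following elementary Gaussian estimates, valid for $y,a\ge0$:
$$\max\{y,\tfrac12\}\,\Phi(-y)\le\varphi(y)\le(1+y)\Phi(-y),\tag{G1}$$
$$\Phi(-y-a)\le e^{-ay-a^2/2}\,\Phi(-y),\tag{G2}$$
$$\Phi(-y+a)\le e^{a(1+y)}\Phi(-y),\qquad\Phi(-y-a)\ge(1-a(1+y))\Phi(-y),\tag{G3}$$
$$\varphi\le e^{ay}\varphi(y)\ \text{ on }(-\infty,-y+a],\qquad J_a(\Phi(-y))\ge ae^{-a^2/2}\varphi(y).\tag{G4}$$
The first is the Mills ratio bound. The others follow from it, from log-concavity of $\Phi$, and from $\varphi(y+a)=e^{-ay-a^2/2}\varphi(y)$.

For constant $\eta$ and $\sigma$, we divide the state by $\eta\sigma/\sqrt m$. Then $s_t=1$, the ball has diameter $R$, and
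$$\Psi_t(w)=w-\frac1m\sum_{j\in B_t}\nabla f_j(w).$$
The possible rescaled losses $f_j$ are exactly the convex, $2$-smooth, $A$-Lipschitz functions, where $A=mr/2$.

### Proof of Lemma 1

We include this known argument to cover unequal variances. Let $V_j=s_j^2+\dots+s_v^2$ and $V_{v+1}=0$. Given inputs $\zeta_j$, drive the second copy with $\zeta_j$ and the first with $\zeta_j-u_j$, where $u_j=(s_j/V_j)(Y_j-Y_j')$.

Before projection, the copies differ by $(V_{j+1}/V_j)(Y_j-Y'_j)$. Nonexpansiveness gives $\|u_j\|\le\|w-w'\|s_j/V_t$ and $W_v=W_v'$. This common endpoint has the law of the second copy if $\zeta_j\sim\mathcal N(0,\mathrm I)$. It has the law of the first copy if $\zeta_j\sim\mathcal N(u_j,\mathrm I)$ given the past. Composition and data processing finish the proof. ∎

### Proof of Lemma 3

Replacing $g$ by $1-g$ if necessary, assume $Q_1g=q:=\Phi(-y)$. Let $j=\lceil u\sqrt T\rceil$, so that $u^2\le j\le T$. Put $\tau=((1+u)/\sqrt T)^{1/2}$ and note that $j/T\le\tau^2$.

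*Step 1: ages $u^2<k\le j$.* By Lemma 2, the numbers $\Phi^{-1}(P_tg)$ and $\Phi^{-1}(Q_tg)$ differ by at most $r/\sqrt k$, and both are at most $-y+2r/\sqrt k$. By (G4), $|P_tg-Q_tg|\le e^2\varphi(y)r/\sqrt k$. These ages contribute at most
$$\frac{2e^2r\sqrt j}{T}\,\varphi(y)\le2e^2\tau\mu\varphi(y).\tag{6}$$

*Step 2: gradients.* For a fixed partition, let $G_v(w)$ be the expectation of $g(W_T)$ when the run starts from $Y_v=w$. It depends only on the records in $B_{v+1},\dots,B_T$. As a Gaussian convolution of a bounded function, it is smooth with bounded gradient. Lemma 1 gives
$$\|\nabla G_v\|\le I(G_v)/\sqrt{k_v}.\tag{7}$$
We have $G_v(w)=\mathbb E\,G_{v+1}(\Psi_{v+1}(\mathsf{proj}(w+Z)))$, and the inner map is nonexpansive in $w$. Taking difference quotients and using the reverse Fatou lemma, we obtain
$$\|\nabla G_v(w)\|\le\mathbb E\big[\|\nabla G_{v+1}(Y_{v+1})\|\ \big|\ Y_v=w\big].\tag{8}$$
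Write $h_v=\|\nabla G_v(Y_v)\|$.

*Step 3: a joint bound for all rounds.* Let $\mathbb E_*$ refer to the *reference run*, which uses $x'$ and is conditioned on $i\in B_1$. Let $\mathcal F_v$ be generated by the partition, $W_0$ and $Z_1,\dots,Z_{v-1}$. Differentiating the Gaussian density gives $\nabla G_v(Y_v)=\mathbb E_*[g(W_T)Z_v\mid\mathcal F_v]$.

Let $e_v$ be an $\mathcal F_v$-measurable unit vector along this gradient, chosen arbitrarily if the gradient vanishes. Then $S=T^{-1/2}\sum_v\langle e_v,Z_v\rangle$ is standard normal, and
$$\frac1{\sqrt T}\sum_{v=1}^T\mathbb E_*h_v=\mathbb E_*[g(W_T)S]\le\mathbb E(S-y)_++yq=\varphi(y).\tag{9}$$

*Step 4: ages above $j$.* Let $t\le T-j$ and $v=t+j$. Let $\mathbb E_{t,\alpha}$ refer to the run conditioned on $i\in B_t$ in which user $i$ has loss $\alpha\ell(\cdot,x_i)+(1-\alpha)\ell(\cdot,x_i')$. Neither $W_{t-1}$ nor $G_t$ depends on $\alpha$, and $\|\partial_\alpha Y_t\|\le r$. Hence, by (8),
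$$|P_tg-Q_tg|\le r\int_0^1\mathbb E_{t,\alpha}h_t\,\mathrm d\alpha\le r\int_0^1\mathbb E_{t,\alpha}h_v\,\mathrm d\alpha.\tag{10}$$

Couple this run with the reference run by the exchange in Lemma 2, with no exchange if $t=1$. The maps differ only in rounds $1$ and $t$, by at most $r$ in each. At least $j$ noise terms separate either change from $Y_v$. By Lemma 1, the two laws of $(B_{v+1},\dots,B_T,Y_v)$ satisfy $\Delta\le\nu:=2r/\sqrt j$. Both $h_v$ and $G_v(Y_v)$ are the same functions of this tuple in the two runs.

Let $\Lambda$ be the density of the first law with respect to the reference law. The function $I$ is concave with $I'(q)=y$, so $I(p)\le\varphi(y)+yp$. By (7),
$$\mathbb E_{t,\alpha}h_v-\mathbb E_*h_v\le k_v^{-1/2}\,\mathbb E_*\big[(\Lambda-1)_+\big(\varphi(y)+yG_v(Y_v)\big)\big].$$
Here $\mathbb E_*(\Lambda-1)_+\le\max J_\nu\le\nu$. The test $G_v(Y_v)\mathbf 1\{\Lambda>1\}$ has reference mean at most $q$, so (G4) gives
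$$\mathbb E_*[(\Lambda-1)_+G_v(Y_v)]\le\nu e^{\nu y}\varphi(y).$$
Since $\nu(1+y)=2u/\sqrt j\le2\min\{1,\tau\}$, we conclude that
$$\mathbb E_{t,\alpha}h_v\le\mathbb E_*h_v+2e^2\tau\varphi(y)/\sqrt{k_v}.$$

Insert this in (10), sum over $t$, and use (9) and $\sum_vk_v^{-1/2}\le2\sqrt T$. The ages above $j$ contribute at most $\mu\varphi(y)(1+4e^2\tau)$. Adding (6) proves the lemma, as $6e^2<45$. ∎

### Proof of Theorem 2(i)

Suppose the claim fails for some $\gamma$. Then there is a sequence of instances and tests with $T\to\infty$, $\delta\to0$ and
$$Pg-Qg>(1+\gamma)\delta+\bar\varepsilon p,\qquad p:=Qg.\tag{11}$$
All limits below are along this sequence, and we pass to subsequences freely. With $r'=(1+\gamma)r$, the hypothesis and (5) give
$$\frac kTJ_{r'/\sqrt k}(\tilde p)\le\delta+\bar\varepsilon\tilde p\qquad\text{for all }k\le T,\ \tilde p\in[0,1].\tag{12}$$

By Lemma 2 and (11), $Q_1g\notin\{0,1\}$. Let $y$ and $u$ be as in Lemma 3, and let $q=\Phi(-y)$. Lemma 2, applied to $g$ or $1-g$, gives
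$$|P_tg-Q_tg|\le\Phi\big(-y+r/\sqrt{k_t}+\mu\big).\tag{13}$$
It also gives $Q_tg\ge\Phi(-y-r/\sqrt{k_t}-\mu)$. Averaging this over the ages $k_t\ge T/2$, or over all ages using (G3), yields
$$p\ge\tfrac12\Phi(-y-3\mu),\qquad p\ge(1-4u/\sqrt T)\,q.\tag{14}$$

*Step 1: $\mu=o(1+y)$.* Take $k=\lceil T\sqrt\delta\rceil$ and $\kappa=k/T$, so that $\kappa\to0$. With $\tilde p=\kappa^2e^{-\varepsilon}$, (12) gives $\tilde p+J_{r'/\sqrt k}(\tilde p)\le\kappa^2+2\kappa\le1/2$. Hence
$$r/\sqrt k\le-\Phi^{-1}(\tilde p)\le\sqrt{2\log(1/\tilde p)},$$
that is, $\mu^2\le\kappa(2\varepsilon+4\log(1/\kappa))=o(1+\varepsilon)$. By (11), $e^\varepsilon p<1$. So (14) and (G1) give $\varepsilon=O((1+y+\mu)^2)$, and the claim follows.

*Step 2: $y$ or $u$ is bounded.* In either case $u/\sqrt T=\mu(1+y)\to0$. By (13), the ages at most $u^2$ contribute at most $(u^2/T)\Phi(-y+2r)$ to $Pg-Qg$.

If $y$ is bounded, this is $O(\mu^2)=o(\mu\varphi(y))$. If $u$ is bounded, (G3) and (G1) bound it by $3\mu\varphi(y)ue^{2u}/\sqrt T=o(\mu\varphi(y))$. Lemma 3 then gives $Pg-Qg\le(1+o(1))\mu\varphi(y)$.

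On the other hand, (14), (12) with $k=T$, and (G4) give
$$\delta+\bar\varepsilon p\ge(1-o(1))(\delta+\bar\varepsilon q)\ge(1+\gamma-o(1))\mu\varphi(y).$$
This contradicts (11).

From now on $y\to\infty$ and $u\to\infty$, so $u\sim ry$ and $\mu=o(y)$. If $u/\sqrt T\to0$, put $K=\lfloor u^2\rfloor$. Otherwise we may assume that $u/\sqrt T$ is bounded away from zero, and we put $K=T$. In both cases $K=O(u^2)$.

*Step 3: ages above $K$.* These exist only if $u/\sqrt T\to0$. Let $\tilde q=\Phi(1-y)$. By (G2), $q/\tilde q\to0$, and by (G1), $\varphi(y)/q\sim\varphi(y-1)/\tilde q$. Apply Lemma 3, then (G4) and (12) with $k=T$ at $\tilde q$, and finally (14). These ages contribute at most
$$(1+o(1))\frac q{\tilde q}\,\mu\varphi(y-1)\le\frac{1+o(1)}{1+\gamma}\,\frac q{\tilde q}\,(\delta+\bar\varepsilon\tilde q)\le o(\delta)+\frac{1+o(1)}{1+\gamma}\,\bar\varepsilon p.\tag{15}$$

*Step 4: ages at most $K$.* By (13), these contribute at most $\Sigma/T$, where $\Sigma=\sum_{k\le K}\Phi(-y+r/\sqrt k+\mu)$. We show that
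$$\Sigma/T\le(1+o(1))\delta+o(1)\,\bar\varepsilon p.\tag{16}$$

Suppose first that $r<(1-\gamma/4)y$. Put $a=\gamma r/16$ and $z=y-r-\mu-a$. Eventually $z\ge\gamma y/8$, so by (G2),
$$\Phi(-y+r+\mu)\le e^{-\gamma^2ry/128}\,\Phi(-z).$$
Let $\tilde p=\Phi(-y-3\mu)$, which is at most $2p$ by (14). The last display shows that eventually $\tilde p\le\Phi(-z)/2$. Since $\mu=r/\sqrt T$, eventually also $-z\le-y-3\mu+r'$. Thus (12) with $k=1$ gives
$$\Phi(-z)\le2J_{r'}(\tilde p)\le2T(\delta+2\bar\varepsilon p).$$
As $Ke^{-\gamma^2ry/128}\to0$, (16) follows.

Suppose now that $r\ge(1-\gamma/4)y$. Let $k_0$ be the largest $k\le T$ with $r/\sqrt k\ge(1-\gamma/4)y$. If $k_0<T$, then $r^2\le2k_0y^2$ and so $K=O(k_0y^4)$. Every term of $\Sigma$ with $k>k_0$ is eventually at most $\Phi(-\gamma y/8)$. Hence $\Sigma\le(1+o(1))k_0$.

Take $\tilde p=\Phi(-(1+\gamma/4)y)$, which is $o(p)$ by (14) and (G2). Since $r'/\sqrt{k_0}\ge(1+\gamma/2)y$, we have $J_{r'/\sqrt{k_0}}(\tilde p)\to1$. Now (12) with $k=k_0$ gives (16).

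The sum of (15) and (16) contradicts (11). ∎

### Proof of Lemma 4

*(a)* Take $d=1$ and $W_0=0$. Give every user the loss $Aw$, except that user $i$ has $-Aw$ in $x$. As $\rho\to\infty$, the probability of any projection vanishes. So $P$ and $Q$ tend in total variation to $\mathcal N(r-AT,T)$ and $\mathcal N(-AT,T)$.

*(b)* Apply the same losses to the first coordinate, keep $R$ fixed, and let $d\to\infty$. In every round, $\|Y_t+Z_t\|/\sqrt d\to1$ in probability. Hence the first coordinate $W_{T-1,1}$ tends to zero in probability.

It follows that $A+2\sqrt d\,W_{T,1}/R$ converges in law to $\mathcal N(0,1)$ under $Q$, and to $(1-\frac1T)\mathcal N(0,1)+\frac1T\mathcal N(r,1)$ under $P$. Half-line tests give $\delta^*\ge\frac1TJ_r(p)-\bar\varepsilon p$ for every $p$. Now use (1).

*(c)* Put $b=r/(2(k+1/m))$ and $b'=A-b>0$. We first use the projection to create a constant drift $b'$.

Take rescaled radius $M^2$ and dimension $d=\lfloor2b'M^3\rfloor$, and let $M\to\infty$ with everything else fixed. Start on the sphere with first coordinate $-M$. The losses will depend only on $X=w_1+M$. If $W_{t-1}$ is on the sphere and $X_{t-1}=O_{\mathbb P}(1)$, then
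$$\|Y_t+Z_t\|^2=M^4+2b'M^3+O_{\mathbb P}(M^2).$$
With probability tending to one, the projection therefore returns the point to the sphere, multiplying it by $1-b'/M+O_{\mathbb P}(M^{-2})$. This adds $b'+o_{\mathbb P}(1)$ to the first coordinate. By induction, $(X_t)_{t\le T}$ converges in law to the scalar chain
$$X_0=0,\qquad X_t=X_{t-1}-\frac1m\sum_{j\in B_t}f_j'(X_{t-1})+b'+Z_t.$$
Its endpoint has no atoms, so it suffices to analyze half-line tests for this chain.

Give every user the convex, $1$-smooth loss whose derivative is $A+X$ clipped to $[-A,A]$. The only exception is user $i$ in $x$, whose derivative is $-A$. An ordinary round applies, before the noise, the nondecreasing map
$$\psi(X)=X_++\min\{0,X+2A\}-b,\qquad X-b\le\psi(X)\le X_+-b.$$
The exceptional round applies $\tilde\psi(X)=(1-\frac1m)\psi(X)+\frac1m(X+2A-b)$. This map is nondecreasing and $1$-Lipschitz, with $\tilde\psi\ge\psi$ and $\tilde\psi(-b)=r-b-b/m$.

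Let $h=(1-\xi)r/2$ and $g=\mathbf 1\{X_T>h\}$. Under $Q$, we have $X_T\le\max_t\sum_{j=t}^T(Z_j-b)$. The maximal inequality for the exponential martingale of the reversed walk gives $Qg\le e^{-2bh}=\bar p$. Monotonicity gives $P_tg\ge Qg$ for every $t$.

Next we check that the chain does not fall far below $-b$. Along ordinary rounds, $U_t=-(X_t+b)$ satisfies $U_t\le V_{t-1}-Z_t$, where $V_t=(U_t-A)_+$. Thus $V_0=0$ and $V_t\le(V_{t-1}-Z_t-A)_+$. The same maximal inequality gives $\mathbb EV_t\le1/(2A)\le1$, so $\mathbb E(U_t)_+\le2$.

If $k_t\le k$, then under $P_t$,
$$X_T\ge r-\Big(k+\frac1m\Big)b-(U_{t-1})_++\sum_{j=t}^TZ_j=\frac r2-(U_{t-1})_++\sum_{j=t}^TZ_j.$$
Markov's inequality gives $1-P_tg\le2(2+\sqrt k)/(\xi r)\le6\sqrt k/(\xi r)$. Averaging $P_tg-Qg$ over $t$ and subtracting $\bar\varepsilon Qg$ proves (c). ∎

### Proof of Theorem 2(ii) and (iii)

We first locate the maximum in (5).

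**Lemma 5.** *For every $y_0\ge10$ there is a $\delta_0>0$ with the following property. If $D(\varepsilon,r)\le\delta_0$, then (5) has a maximizer $(k,\Phi(-y))$ for which either $k\in\{1,T\}$, or*
$$k\ge2,\qquad y>y_0,\qquad r/\sqrt k\ge y-1,\qquad D(\varepsilon,r)>\frac1{2T}.\tag{17}$$

*Proof.* Fix a maximizing $y$, which is positive by (1). Since $D>0$, every maximizing $k$ satisfies $\bar\varepsilon\Phi(-y)\le k/T$. The best $k$ maximizes $H(r/\sqrt k)$, where $H(\nu)=J_\nu(\Phi(-y))/\nu^2$. The derivative $H'(\nu)$ has the sign of $\frac12-U(\nu)$, where
$$U(\nu)=\frac{J_\nu(\Phi(-y))}{\nu\varphi(y-\nu)}=\int_0^1\exp\Big(-(1-\alpha)\Big(\nu y-\frac{(1+\alpha)\nu^2}2\Big)\Big)\mathrm d\alpha.$$

Suppose $y\le y_0$. Then $\varepsilon$ is bounded in terms of $y_0$, so $\theta_\varepsilon(\mu)\le\delta_0$ makes $\mu$ as small as we wish. On $(0,1/y_0]$ we have $U\ge1-1/e$, so $H$ decreases there. Beyond that interval, $H\le y_0^2<\varphi(y_0)/\mu\le H(\mu)$. Thus $k=T$ is optimal.

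Suppose $y>y_0$. The function $U$ decreases on $(0,y/2]$. On $[y/2,y]$,
$$U(\nu)\le\int_0^1e^{-(1-\alpha)^2\nu^2/2}\,\mathrm d\alpha\le\frac{\sqrt{\pi/2}}{\nu}<\frac12.$$
So $H$ first decreases and then increases on $(0,y]$. We may therefore choose an optimal $k$ with $k\in\{1,T\}$ or $2\le k\le\lceil r^2/y^2\rceil$.

In the last case $r/\sqrt{k-1}>y$, and comparing $k$ with $k-1$ gives
$$k\,\Phi(r/\sqrt k-y)\ge(k-1)\big(\tfrac12-\Phi(-y)\big)\ge k/5.$$
Hence $r/\sqrt k\ge y-1$. This implies $r-1\ge y+\sqrt k$, because $y\ge10$ and $k\ge2$. Evaluating (5) at the pair $(1,\Phi(1-r))$ and using (G2), we get
$$T\,D(\varepsilon,r)\ge\Phi(1)-\Phi(-10)-ke^{-10\sqrt k}>\tfrac12.\qquad∎$$

Apply Lemma 5 to $\bar r=2L/(\bar\sigma\sqrt m)$, choosing first $y_0$ and then $N$ large in terms of $\gamma$. Part (iii) is immediate.

For (ii), note that $r\ge(1+\gamma)\bar r$. If $k\in\{1,T\}$, Lemma 4(a) or (b) gives $\delta^*\ge\delta$. Otherwise (17) holds for $\bar r$. The proviso then gives $mk\ge n\delta\ge N$, since $\delta\le k/T$. Use Lemma 4(c) with $\xi=\gamma/2$. As $(1-\xi)(1+\gamma)^2\ge1+\gamma$, for large $y_0$ and $N$ we have
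$$\bar p\le\exp\Big(-\frac{(1+\gamma)(y-1)^2}{2(1+1/N)}\Big)\le(1-\gamma)\Phi(-y),\qquad\frac{6\sqrt k}{\xi r}+\bar p<\gamma.$$
Therefore $\delta^*>(1-\gamma)\big(k/T-\bar\varepsilon\Phi(-y)\big)\ge(1-\gamma)\delta$.

Without the proviso, we still have $k+1/m\le3k/2$. The additional factor $\sqrt{3/2}$ in $r$ then gives the same bound on $\bar p$. ∎

### Proof of Corollary 1

Let $r_0=2L/(\sigma_0\sqrt m)$ and fix a small $s>0$. We show that, for large $T$,
$$D(\varepsilon,(1-s)r_0)\le(1-s/2)\delta,\qquad D(\varepsilon,(1+s)r_0)\ge(1+s/2)\delta.\tag{18}$$
For $\varepsilon=0$, concavity of $\theta_0$ gives $D(0,r)=\theta_0(\mu)\sim\mu/\sqrt{2\pi}$, and (18) follows.

For $\varepsilon>0$, write $\theta_\varepsilon(\nu)=\mathbb E(1-e^{\varepsilon-X})_+$ with $X\sim\mathcal N(\nu^2/2,\nu^2)$. This gives
$$(1-e^{-h})\,\Phi\Big(\frac\nu2-\frac{\varepsilon+h}\nu\Big)\le\theta_\varepsilon(\nu)\le\Phi\Big(\frac\nu2-\frac\varepsilon\nu\Big),\tag{19}$$
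which we use with $h=\sqrt{\log T}$. The terms of (4) with $k>r^2\log^2T$ are at most $\theta_\varepsilon(1/\log T)=o(\delta)$. Consider the remaining $k$.

If $a>1$, then $k=O(\log^3T)$ and $\varepsilon_k\sim\log T$. Moreover,
$$\frac{\log T}{r_0}-\frac{r_0}2=\sqrt{2(a-1)\log T}.$$
By (19), at $(1-s)r_0$ all these terms are smaller than $\delta$ by a power of $T$. At $(1+s)r_0$, the term $k=1$ is larger than $\delta$ by a power of $T$.

If $a<1$, then $r_0^2=2aT\delta\log T$, $k/T=O(\delta\log^3T)$ and $\varepsilon_k\ge(a-o(1))\log T$. At $r=(1-s)r_0$, the terms with $k\le(1-s)T\delta$ are at most $(1-s)\delta$. The others have $r^2/k\le2a(1-s)\log T$ and are $o(\delta)$ by (19). At $r=(1+s)r_0$, the term $k=\lceil(1+s)T\delta\rceil$ is $(1+s-o(1))\delta$. This proves (18).

Sufficiency follows from Theorem 2(i) with parameter $s/4$. Necessity follows from Lemma 4(b) in the first case and from Lemma 4(a) in the third. In the second case, apply Theorem 2(ii) with parameter $s/4$ at a value $\bar r\le(1+s)r_0$ for which $D(\varepsilon,\bar r)=(1+s/2)\delta$. The proviso holds because $n\delta\to\infty$. Finally, take $s$ small in terms of $\gamma$. ∎

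### Proof of Corollary 2

Here $r\le r_0/(1+\gamma)$, where $r_0=\sqrt{2a\log T}-\sqrt{2(a-1)\log T}$. We have $\nu_t\le r$ for all $t$. Since $\sum_{j=t}^Tj^{-2}\ge\frac1t-\frac1{T+1}$, we also have $\nu_t^2\le r^2(1/t+1/k_t)$. Call a round *good* if $\nu_t\le1/\log T$. All but $O(\log^3T)$ rounds are good.

Choose a constant $s>0$ so small that $z_0=-(1-s)\sqrt{2a\log T}$ satisfies
$$z_0+r+\nu_*\le-(1+s)\sqrt{2(a-1)\log T}$$
for large $T$. We bound the average in Theorem 1.

If $z\le z_0$, the good rounds contribute at most $\theta_\varepsilon(1/\log T)=o(\delta)$. The others contribute $O(\log^3T)\,\Phi(z_0+r+\nu_*)/T=o(\delta)$.

If $z>z_0$, the good rounds contribute at most $-(\bar\varepsilon-o(1))\Phi(z)$, uniformly in $z$, because $(\log\Phi)'=O(\sqrt{\log T})$ on $[z_0-1,\infty)$. By log-concavity, $\Phi(z+r+\nu_*)/\Phi(z)$ is at most its value at $z_0$. That value is at most $T^{1-s'}$ for a constant $s'>0$. The other rounds thus contribute $o(\Phi(z))$, and the average is negative. ∎

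### Proof of Theorem 3

Call a positive measurable function $F$ on the ball *admissible* if $\log F$ has oscillation at most $\lambda$. Up to scaling, these are exactly the functions $\delta/\bar\varepsilon+g$ with $g$ a test. Hence $(\varepsilon,\delta)$-DP is equivalent to $PF\le e^\varepsilon QF$ for all admissible $F$.

*Sufficiency.* Suppose $\log F$ has oscillation at most $\omega$. Let $G(w)$ be the expectation of $F$ after $k$ noisy rounds started from the pre-noise point $w$. Apply (7) to the test $F/\sup F$ and use the standard bound $I(p)\le p\sqrt{2\log(1/p)}$. This gives $\|\nabla\log G\|\le\sqrt{2\omega/k}$. Applying (7) to $(F-\inf F)/(\sup F-\inf F)$ gives instead the bound $(e^\omega-1)/\sqrt{2\pi k}$. Using the first for $\omega\ge1$ and the second for $\omega\le1$, we get
$$\|\nabla\log G\|\le\min\{\sqrt\omega,\omega\}\sqrt{2/k}.\tag{20}$$

Let $a_k$ be the supremum of $\|\nabla\log G\|$ over all points, admissible $F$ and nonexpansive maps. It is nonincreasing in $k$, since an additional round composes $G$ with nonexpansive maps and averages. For any nonexpansive $\Psi$, the function $\log(G\circ\Psi)$ has oscillation at most $Ra_k$ on the ball. So (20) gives
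$$a_k\le\sqrt{2\lambda/k},\qquad a_{2k}\le\min\{\sqrt{Ra_k},\,Ra_k\}\sqrt{2/k}.$$
For $b_l=2^la_{2^l}$, these read
$$b_l\le\sqrt{2^{l+1}\lambda},\qquad b_{l+1}\le\sqrt{8Rb_l}\le\frac{b_l}2+4R,\qquad b_{l+1}\le\sqrt{8R^2/2^l}\;b_l.$$

The indices with $2^l\le R^2/\lambda$ contribute $O(R)$ to $\sum_lb_l$. The second inequality gives $b_l\le2^{-l}\sqrt{2\lambda}+8R$ for all $l$, and there are $O(\log(2+\lambda))$ indices with $R^2/\lambda<2^l<32R^2$. Beyond these, $b_l$ at least halves at each step. Since $\sum_ka_k\le\sum_lb_l$, we obtain
$$\sum_{k\le T}a_k=O\big(\min\{\sqrt{T\lambda},\ \sqrt\lambda+R\log(2+\lambda)\}\big).\tag{21}$$

Replacing a record of age $k$ changes $\mathbb EF(W_T)$ by a factor of at most $e^{ra_k}$. The exchange in Lemma 2 therefore gives
$$P_tF\le e^{2ra_{k_t}}Q_1F,\qquad Q_tF\ge e^{-2ra_{k_t}}Q_1F.$$
By Jensen's inequality, $PF\le\Xi^2QF$, where $\Xi=\frac1T\sum_{k\le T}e^{2ra_k}$.

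Put $v=2r\sqrt{2\lambda}$. At most $v^2$ ages have $2ra_k>1$, so
$$T(\Xi-1)\le4r\sum_{k\le T}a_k+v^2e^v.$$
For $c\le1/6$, the first hypothesis gives $v^2e^v\le e^{2v}-1\le(1+\varepsilon T)^{6c}-1\le6c\,\varepsilon T$. By (21), the two hypotheses give $r\sum_{k\le T}a_k=O(c\,\varepsilon T)$. For small $c$, we conclude that $\Xi\le1+\varepsilon/2$, and hence $PF\le e^\varepsilon QF$.

*Necessity of the first condition.* We have $\lambda\ge\log5$. Let $p=e^{-\lambda}=\Phi(-y)$. Then $0.84\le y\le\sqrt{2\lambda}$, $y=\Omega(\sqrt\lambda)$, and $\bar\varepsilon p\le\delta\le2\varepsilon p$. Lemma 4(b) gives
$$J_r(p)\le2T\delta\le\min\{\tfrac12,\,4\varepsilon Tp\}.$$
The first bound gives $\Phi(r-y)\le0.7$, so $r\le2y\le3\sqrt\lambda$. By (G2), $p\le e^{-ry/4}\Phi(r/2-y)$. The second bound now gives $ry/4\le\log(1+4\varepsilon T)$, as required.

*Necessity of the second condition.* If $R\le100\sqrt\lambda$, it follows from the first. So assume $R>100\sqrt\lambda$, which gives $r\le0.03R$.

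Take $d=1$ and all losses zero, except that user $i$ has $-Aw$ in $x$. That user shifts the iterate by $r/2$. With common noise, the runs on $x$ and $x'$ satisfy $W_t\ge W_t'$, and the law of $W_t'$ is symmetric.

Suppose $T\le R^2/400$. Let $a=\frac18\min\{\sqrt{\lambda/T},R/T\}$, and let $\log F(w)$ be $aw$ clipped to $[-\lambda/2,\lambda/2]$. Projection does not increase $\cosh(aw)$, so
$$QF\le1+\mathbb E\cosh(aW_T')\le2e^{a^2T/2}.$$
Let $S_t=Z_1+\dots+Z_t$, and let $\mathcal E$ be the event that $\max_t|S_t|\le R/4$ and $|aS_T|\le\lambda/4$. On $\mathcal E$ there is neither projection nor clipping, since $ar/2\le\lambda/4$. If the walk is given drift $a$, the inequalities of Kolmogorov and Chebyshev show that $\mathcal E$ has probability at least
$$1-\frac{64T}{R^2}-\frac{64}{225\lambda}\ge\frac12.$$
As $F$ is nondecreasing, a change of measure gives
$$PF-QF\ge(e^{ar/2}-1)\,\mathbb E[e^{aS_T}\mathbf 1_{\mathcal E}]\ge\frac{ar}4\,e^{a^2T/2}.$$
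Thus $ar/8\le\bar\varepsilon\le2\varepsilon$, which is the claim.

Suppose $T>R^2/400$, and let $j=\lfloor R^2/400\rfloor$. There is a universal $c_1>0$ with $\Pr(|W'_t|\le R/8)\ge c_1$ for all $t$. For $t\le j$, this follows from Kolmogorov's inequality. For $t>j$, use Lemma 1 to compare the last $j$ rounds with a copy started at zero, noting that $R/\sqrt j$ is bounded.

Now let $i\in B_t$ with $k_t\le j$. With probability at least $c_1/2$, we have $|W'_{t-1}|\le R/8$ and all later partial sums of the noise stay within $R/8$. In that event $W_T-W_T'=r/2$. The function $F(w)=2+2w/R$ is admissible and has $QF=2$. Therefore
$$4\varepsilon\ge PF-QF\ge\frac jT\cdot\frac{c_1}2\cdot\frac rR,$$
which gives $rR=O(\varepsilon T)$. ∎
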